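\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\FV}{\mathsf{FV}}

\title{Interpolation in Ortholattices without Cut Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the interpolation theorem of Guilloud, Gambhir and
Kun\v{c}ak for propositional \emph{orthologic}: from a sequent proof of
$A\le B$, an interpolant can be computed in time linear in the size of the
proof. We neither eliminate cuts nor assemble the interpolant rule by rule. Our
interpolant is the negation normal form of $A$, with some subformulas replaced
by $0$ and with the literals whose variable is absent from $B$ replaced by $1$.
One graph search finds the subformulas to replace. The time bound holds even
when the given proof contains cuts. The same argument shows that propositional
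orthologic has uniform interpolants of linear size.
\end{abstract}

\section{Introduction}

An interpolant of a valid implication from $A$ to $B$ is an intermediate
formula that mentions only variables shared by $A$ and $B$. Model checkers use
interpolants to summarize reachable states~\cite{mcmillan}, so the cost of
computing them matters. For classical propositional logic, no polynomial-time
method is known. Orthologic, the logic of ortholattices, gives up
distributivity, and in exchange its inequalities can be decided in quadratic
time~\cite{axioms}.

Interpolants exist in orthologic~\cite{miyazaki}, and Guilloud, Gambhir and
Kun\v{c}ak~\cite[Section~5]{ggk} showed how to extract one from a proof in
linear time. Their argument follows Maehara's method. It first invokes the cut
elimination theorem~\cite{sm,axioms}. Then, for each remaining rule and each way
of splitting its conclusion, it combines the interpolants of the premises and
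derives the two sequents required of the result. Their algorithm has no case
for the Cut rule, so its linear bound concerns cut-free proofs.

We start instead from a familiar fact about lattices. Without negation, terms
are monotone, so substituting $1$ for the unshared variables of $A$ yields an
interpolant. With negation, one may try to substitute $1$ for both $x$ and
$\neg x$. This fails, because it turns $x\land\neg x$ into $1$. We show that it
succeeds if subformulas equivalent to $0$ are first replaced by $0$, a step
borrowed from Bruns's analysis of free ortholattices~\cite{bruns}. Moreover, it
is enough to replace those that the given proof visibly shows to be $0$. The
resulting translation preserves every inequality in the proof, and a cut
becomes a use of transitivity.

\medskip\noindent{\bf Contributions.}\
All our results concern quantifier-free formulas and proofs without
non-logical axioms.
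\begin{enumerate}
\item We prove the interpolation theorem of~\cite{ggk}, including its linear
time bound, directly from the deduction rules (Theorem~\ref{thm:main}). The
argument has a single induction on proofs (Lemma~\ref{lem:key}) and uses no cut
elimination, subformula property or model construction.
\item We obtain slightly more than the original argument. The input proof may
contain arbitrary cuts, and the interpolant has no more binary connectives than
$A$, however long the proof is.
\item We deduce from the same lemma that the interpolant can be chosen to depend
only on $A$ and the set of shared variables (Theorem~\ref{thm:uniform}).
\end{enumerate}

\noindent{\bf Preliminaries.}\
An \emph{ortholattice} is a bounded lattice with an order-reversing involution
$\neg$ such that $x\land\neg x=0$. Formulas are built from variables and the
constants $0,1$ using $\land,\lor,\neg$. We write $\FV$ for the set of
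variables of an expression. An empty conjunction is $1$, and an empty
disjunction is $0$.

A proof is a list of sequents, called its \emph{lines}, each following from
earlier ones by a rule. This includes tree-shaped proofs. Its formulas are
stored in a directed acyclic graph with one node per distinct subformula, so
that equality tests take constant time. The \emph{size} of the proof is the
number of lines plus the number of nodes. A proof written out in full can be
brought to this form in linear time by identifying common
subexpressions~\cite{dst}.

\section{Orthologic: A Proof System and Its Order}

We use the propositional calculus of~\cite{sm,axioms,ggk}, grouping its logical
rules in the manner of Smullyan's uniform notation~\cite{smullyan}.

\begin{definition}[Sequents]
An \emph{annotated formula} is $\phi^L$ or $\phi^R$, where $\phi$ is a formula.
The letters $u,v,w$ range over annotated formulas, and $\bar u$ is $u$ with the
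opposite annotation. A \emph{sequent} is a set of at most two annotated
formulas. The letters $\Gamma,\Delta$ denote sets of at most one annotated
formula, and a comma denotes union.
\end{definition}

One should read $\phi^R$ as $\phi$ and $\phi^L$ as its negation. For a variable
$x$, we call $x^L$ and $x^R$ \emph{literals}. Every other annotated formula $u$
is a \emph{meet} or a \emph{join} of at most two \emph{components} $u_i$:
\[
\renewcommand{\arraystretch}{1.2}\setlength{\arraycolsep}{8pt}
\begin{array}{cc|cc}
\text{meet} & \text{components} & \text{join} & \text{components}\\ \hline
(\phi\land\psi)^R & \phi^R,\ \psi^R & (\phi\land\psi)^L & \phi^L,\ \psi^L\\
(\phi\lor\psi)^L & \phi^L,\ \psi^L & (\phi\lor\psi)^R & \phi^R,\ \psi^R\\
(\neg\phi)^R & \phi^L & (\neg\phi)^L & \phi^R\\
1^R,\ 0^L & \text{none} & 1^L,\ 0^R & \text{none}
\end{array}
\]
Thus $u$ is a meet with components $u_i$ exactly when $\bar u$ is a join with
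components $\bar u_i$.

The rules are in Fig.~\ref{fig:rules}. In the terminology of~\cite{ggk}, Meet
comprises RightAnd, LeftOr and RightNot, and Join comprises LeftAnd, RightOr and
LeftNot. Meet also supplies the axioms $\Gamma,1^R$ and $\Gamma,0^L$ for the
constants, which~\cite{ggk} leaves implicit.

\begin{figure}[t]
\[
\frac{}{\;\bar u,\,u\;}\ \text{Hyp}
\qquad\quad
\frac{\Gamma,\,u\qquad \bar u,\,\Delta}{\Gamma,\,\Delta}\ \text{Cut}
\qquad\quad
\frac{\Gamma}{\;\Gamma,\,\Delta\;}\ \text{Weaken}
\]
\[
\frac{\Gamma,\,u_i\ \text{ for all } i}{\Gamma,\,u}\ \text{Meet ($u$ a meet)}
\qquad
\frac{\Gamma,\,u_i\ \text{ for some } i}{\Gamma,\,u}\ \text{Join ($u$ a join)}
\]
\caption{The sequent calculus for propositional orthologic.}
\label{fig:rules}
\end{figure}

\begin{definition}[Order]
Write $u\le v$ if the sequent $\{\bar u,v\}$ is provable, and $u\equiv v$ if
$u\le v$ and $v\le u$. In these relations, a plain formula $\phi$ stands for
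$\phi^R$. In particular, $A\le B$ means that $A^L,B^R$ is provable.
\end{definition}

\begin{lemma}\label{lem:order}
\begin{enumerate}
\item[(a)] The relation $\le$ is a preorder, and $u\le v$ iff $\bar v\le\bar u$.
\item[(b)] A meet is a greatest lower bound of its components, and a join is a
least upper bound of its components. In particular, $0$ is least, $1$ is
greatest, and $\neg\phi\equiv\phi^L$.
\item[(c)] If $\{v\}$ is provable, then $v\equiv1$ and $\bar v\equiv0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Hyp gives reflexivity and Cut gives transitivity. The inequalities $u\le v$
and $\bar v\le\bar u$ refer to the same sequent.
(b) Let $u$ be a meet. Applying Join to the axiom $\{u_i,\bar u_i\}$ gives
$\{u_i,\bar u\}$, that is, $u\le u_i$. If $w\le u_i$ for all $i$, then Meet
gives $w\le u$. The claim for joins follows by~(a).
(c) Weaken gives $w\le v$ and $\bar v\le w$ for every $w$. \qed
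\end{proof}

\section{Interpolation for Orthologic Formulas}

\begin{definition}[Interpolant, \cite{ggk}]
A formula $I$ is an \emph{interpolant} for the ordered pair $(\Gamma,\Delta)$ if
$\FV(I)\subseteq\FV(\Gamma)\cap\FV(\Delta)$ and both $\Gamma,I^R$ and
$I^L,\Delta$ are provable.
\end{definition}

For the pair $(\{A^L\},\{B^R\})$, the two sequents say that $A\le I\le B$.

\begin{theorem}[Interpolation]\label{thm:main}
Given $\Gamma$, $\Delta$ and a proof $P$ of $\Gamma,\Delta$ in the calculus of
Fig.~\ref{fig:rules}, possibly with cuts, an interpolant for $(\Gamma,\Delta)$
can be computed in time linear in the size of $P$. It is in negation normal form
and has no more binary connectives than $\Gamma$.
\end{theorem}

\subsection{The Translation}

Fix a set $V$ of variables and a set $Z$ of annotated formulas, each equivalent
to~$0$. Define a formula $u^*$ by the first clause that applies:
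\[
u^*=\begin{cases}
0 & \text{if } u\in Z,\\
1 & \text{if $u$ is a literal whose variable is not in } V,\\
x & \text{if } u=x^R,\\
\neg x & \text{if } u=x^L,\\
\text{the conjunction of the } u_i^* & \text{if $u$ is a meet},\\
\text{the disjunction of the } u_i^* & \text{if $u$ is a join}.
\end{cases}
\]
By construction, $u^*$ is in negation normal form, has no more binary
connectives than $u$, and satisfies $\FV(u^*)\subseteq\FV(u)\cap V$.

\begin{lemma}\label{lem:above}
We have $u\le u^*$. If $\FV(u)\subseteq V$, then $u\equiv u^*$.
\end{lemma}
\begin{proof}
By induction on $u$. In the first, third and fourth clauses, $u\equiv u^*$. In
the second, $u\le1=u^*$, and this clause does not apply if $\FV(u)\subseteq V$.
In the last two, both claims pass from the components to $u$, because greatest
lower bounds and least upper bounds are monotone. \qed
\end{proof}

\subsection{Preservation of Inequalities}

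Given a proof $P$, write $u\to v$ if $\{\bar u,v\}$ is a line of $P$. Thus a
line $\{a,b\}$ gives the edges $\bar a\to b$ and $\bar b\to a$, which coincide
if $a=b$. Clearly $u\to v$ implies $u\le v$. We call $Z$ \emph{closed for $P$}
if
\begin{enumerate}
\item[(Z1)] $u\in Z$ whenever $\{\bar u\}$ is a line of $P$, and
\item[(Z2)] $u\in Z$ whenever $u\to v$ and $v\in Z$.
\end{enumerate}

\begin{lemma}\label{lem:key}
If $Z$ is closed for $P$, then $u\to v$ implies $u^*\le v^*$.
\end{lemma}
\begin{proof}
By induction on the position of the line $\{\bar u,v\}$ in $P$. If $u\in Z$,
then $u^*=0$ and we are done. So let $u\notin Z$. Then $v\notin Z$ by (Z2), and
$\bar u\ne v$ by (Z1). The line therefore has two elements. Consider the rule
that produced it.
\begin{itemize}
\item Hyp: then $u=v$.
\item Cut: the premises give $u\to w\to v$ for some $w$, so
$u^*\le w^*\le v^*$.
\item Weaken: the premise is not $\{\bar u\}$, by (Z1), so it is $\{v\}$. Hence
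$u^*\le1\equiv v\le v^*$ by Lemmas~\ref{lem:order}(c) and~\ref{lem:above}.
\item Meet or Join, introducing $v$: the premises give $u^*\le v_i^*$, for all
$i$ if $v$ is a meet and for some $i$ if $v$ is a join. As $v\notin Z$, the
formula $v^*$ is respectively the conjunction or the disjunction of the $v_i^*$.
So $u^*\le v^*$.
\item Meet or Join, introducing $\bar u$: the premises give $u_i^*\le v^*$, for
all $i$ if $u$ is a join and for some $i$ if $u$ is a meet. As $u\notin Z$, the
formula $u^*$ is respectively the disjunction or the conjunction of the $u_i^*$.
So $u^*\le v^*$. \qed
\end{itemize}
\end{proof}

\subsection{The Algorithm}

\begin{proof}[of Theorem~\ref{thm:main}]
If $\Gamma$ is empty, return $1$. Otherwise, if $\Delta$ is empty, return $0$. In
both cases, one of the required sequents is an axiom and the other follows from
$\Gamma,\Delta$ by Weaken.

Now let $\Gamma=\{\bar u\}$ and $\Delta=\{v\}$, so that $u\to v$. The algorithm
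has two steps.
\begin{enumerate}
\item Search the graph $\to$ backwards from all $w$ such that $\{\bar w\}$ is a
line of $P$. Let $Z$ be the set of vertices visited, including the starting ones.
\item Return $I=u^*$, computed with this $Z$ and with $V=\FV(v)$.
\end{enumerate}
Every member of $Z$ lies below a starting vertex, so it is equivalent to $0$ by
Lemma~\ref{lem:order}(c). By construction, $Z$ is closed for $P$.
Lemmas~\ref{lem:above} and~\ref{lem:key} give
\[
u\ \le\ u^*\ \le\ v^*\ \equiv\ v .
\]
Hence $\Gamma,I^R$ and $I^L,\Delta$ are provable, and
$\FV(I)\subseteq\FV(u)\cap\FV(v)$.

The graph has two vertices per formula node and at most two edges per line, so
the search takes linear time. One traversal of $v$ marks $V$. One traversal of
$u$ builds $I$, reusing the results for shared subformulas. \qed
\end{proof}

\begin{example}
Let $A=(x\land\neg x)\lor y$ and $B=y$. Replacing literals alone would give
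$(1\land1)\lor y$, which is not below $B$. For a proof that obtains
$(x\land\neg x)^L,y^R$ by weakening the line $\{(x\land\neg x)^L\}$, the search
starts at $(x\land\neg x)^R$, and the algorithm returns $0\lor y$.
\end{example}

\begin{corollary}[Interpolation for ortholattices]\label{cor:ol}
If the inequality $A\le B$ between formulas holds in all ortholattices, then so
do $A\le I$ and $I\le B$ for some formula $I$ with
$\FV(I)\subseteq\FV(A)\cap\FV(B)$.
\end{corollary}
\begin{proof}
It suffices to recall why provability agrees with validity. For soundness, read
a sequent $\{a,b\}$ as $\neg a\le b$, and an empty $\Gamma$ or $\Delta$ as $0$.
For $a=b$ the reading is $a=1$, as it should be. Each rule is then a law of
bounded lattices.

For completeness, Lemma~\ref{lem:order} shows that the formulas modulo $\equiv$
form a bounded lattice on which $\neg$ is an order-reversing involution. For
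$m=(\phi\land\neg\phi)^R$ we have $m\le\phi^R$ and $m\le\phi^L$, whence
$m\le\phi^R\le\bar m$. So $\{\bar m\}$ is provable and $m\equiv0$. The quotient
is thus an ortholattice, and every valid inequality is provable. \qed
\end{proof}

When no proof is supplied, one can first run the proof search of~\cite{axioms},
which proves any valid $A\le B$ in time quadratic in the sizes of $A$ and $B$.
This recovers the overall quadratic bound of~\cite{ggk}. The completeness of that
search does rest on cut elimination, but Theorem~\ref{thm:main} and
Corollary~\ref{cor:ol} do not use it.

\section{Uniform Interpolation}

The algorithm uses the smallest closed set $Z$. The largest one does not depend
on the proof at all.

\begin{theorem}[Uniform interpolation]\label{thm:uniform}
For every formula $A$ and set $V$ of variables, there is a formula $U$ with
$\FV(U)\subseteq\FV(A)\cap V$ and $A\le U$, such that $U\le B$ whenever $A\le B$
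and $\FV(A)\cap\FV(B)\subseteq V$. Moreover, $U$ is in negation normal form and
has no more binary connectives than $A$.
\end{theorem}
\begin{proof}
Let $Z$ consist of all annotated formulas equivalent to $0$, and put
$U=(A^R)^*$. Only the claim about $B$ needs an argument. Adding $\FV(B)$ to $V$
does not change $V\cap\FV(A)$, so it does not change $U$. We may therefore assume
$\FV(B)\subseteq V$. By Lemma~\ref{lem:order}, $Z$ is closed for every proof, and
in particular for a proof of $A\le B$. Lemmas~\ref{lem:key} and~\ref{lem:above}
give $U\le(B^R)^*\equiv B$. \qed
\end{proof}

\begin{example}
Let $A=\neg x\land(y\lor x)$ and $V=\{y\}$. No subformula of $A$ is equivalent
to $0$, so $U=1\land(y\lor1)\equiv1$. Thus $A$ has no nontrivial consequence in
$y$ alone, although it classically implies $y$. It is shown in~\cite{ggk} that
the supremum of $A$ over all values of $x$, taken in complete ortholattices, has
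no quantifier-free definition. There is no conflict, since $U$ is only the best
quantifier-free upper bound of that supremum.
\end{example}

\section{Further Related Work}

The closest work is~\cite{ggk}, from which we take the statement of the
interpolation theorem. We do not revisit its results on quantifiers or on
refutation-based interpolation. Cut elimination for orthologic goes back to
Schulte M\"onting~\cite{sm}. Guilloud and Pit-Claudel~\cite{verified} formalized
it, repairing a missing case in a published proof. On the algebraic side, Bruns
and Harding~\cite{bh} proved strong amalgamation for ortholattices.
Miyazaki~\cite{miyazaki} proved super-amalgamation, which yields the existence
of interpolants but no time bound.

The ingredients of our translation are known. Substituting $1$ in a monotone
term is folklore. Bruns~\cite{bruns} reduced the word problem for free
ortholattices to that for free lattices by collapsing subterms equal to $0$ or
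$1$, and the normalization algorithm of~\cite{normal} builds on this idea. His
reduction, followed by the substitution, would give another route to the
existence of interpolants. Lemma~\ref{lem:key} replaces the reduction by a direct
induction and shows that the zeros exposed by one proof suffice, which is what
gives linear time. The graph $\to$ is the implication graph of 2-SAT~\cite{apt},
with annotated formulas in the role of literals.

For other non-distributive logics, interpolation has recently been obtained by
Maehara's method in display calculi~\cite{display} and by duality~\cite{abl}.
Osorio-Valencia and Saurin~\cite{saurin} interpolate linear logic proofs whose
cuts satisfy suitable conditions.

\section{Conclusion}

In propositional orthologic, an interpolant for $A\le B$ can be obtained by
replacing parts of the negation normal form of $A$ with constants. A proof of
the inequality, with or without cuts, serves only to indicate which parts to
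replace by $0$, and a graph search extracts this information in linear time.
Replacing all the parts equivalent to $0$ gives a uniform interpolant.

\end{document}
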